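# A Cautious Yarowsky Algorithm Learns Optimally from Two Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Several variants of the Yarowsky algorithm are known to decrease an objective function, but this does not tell us whether the labels they produce are correct. In experiments, accuracy depends heavily on *cautiousness*, the practice of accepting only a few new rules per label in each round. We prove that cautiousness can separate learning from complete failure. We add a quota to the Majority-Majority algorithm of (Haffari and Sarkar 2007) and run it on sparse, noisy data with $N$ features, without assuming view independence. From one seed per label and $o(N\log N)$ unlabeled instances, it finds the sense of almost every informative feature. For balanced senses, one further vote on held-out data attains the minimax error exponent and the information-theoretic threshold for exact recovery. Without the quota the algorithm still decreases the same objective, but it does no better than chance even from $N^{1-\epsilon}$ seeds. When each feature occurs $(\log N)^a$ times, $a>1$, we determine the required number of cautious rounds up to a constant factor.

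## 1 Introduction

This paper asks when bootstrapping from a few seed rules finds the right classifier. The Yarowsky algorithm (Yarowsky 1995) labels instances with its current rules and then learns new rules from those labels. Objective functions for variants of it were given in (Abney 2004) and (Haffari and Sarkar 2007). These analyses leave the accuracy of the output open. They also do not account for a striking experimental finding. In (Collins and Singer 1999), limiting the number of rules added per label in each round raised accuracy on named entity classification from about 81% to about 91%. This device, called cautiousness, was studied further in (Whitney and Sarkar 2012). We know of no theorem that explains it.

In this paper we analyze a cautious Yarowsky algorithm from the seeds to the final output, with the same unlabeled sample used in every round. Section 2 gives the algorithm and the data model, in which each of $N$ features occurs about $d$ times. In Section 3 we show that two seeds suffice once $d\gg\log N/\log\log N$ (Theorem 5). In Section 4 we show that with too few cautious rounds the output is uncorrelated with the truth (Theorem 6). In Section 5 we obtain the optimal error exponent (Theorem 7).

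The reason caution works is not that it keeps the rules accurate. Early rules rest on a single vote, and their advantage over chance can decay almost to zero. Once the quota binds, however, a feature is accepted because the latest votes pushed it across a high threshold. Each round then multiplies the remaining advantage by a large factor, as in a power iteration. Without a quota, the unlabeled features are used up before this can happen.

Earlier guarantees need assumptions that we avoid. The analyses of co-training in (Blum and Mitchell 1998, Dasgupta et al. 2001) assume independent views. In (Balcan et al. 2004) this is weakened to expansion, for learners that are never confidently wrong. The justification of the Yarowsky algorithm in (Abney 2002) assumes an independence property of the classifiers produced during the run. Results on self-training start from a classifier that is already reasonably accurate (Frei et al. 2022), or concern the minimizer of an objective (Wei et al. 2021).

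Our model contains the two-class stochastic block model, with Poisson edge counts. The limits of recovery there are known, and other kinds of algorithms attain them (Abbe et al. 2016, Mossel et al. 2016, Zhang and Zhou 2016). What is new is that bootstrapping attains them. The closest analyses we know are those of greedy growth of two sets (Condon and Karp 2001) and of label propagation (Kothapalli et al. 2013, Kiwi et al. 2023), which need degrees polynomial in $N$.

## 2 The Cautious Yarowsky Algorithm

We write $X$ for the instances and $F$ for the features, with $|F|=N$. The labels are $\pm1$, and each instance has two features.[1] A feature $f$ with label $y$ stands for the rule $f\to y$. The seeds are features with correct labels.

Majority-Majority, which is Algorithm 2 of (Haffari and Sarkar 2007), repeats the following *round*. Every instance takes the majority label of its labeled features, and then every feature takes the majority label of its labeled instances. A tie leaves a node as it is.

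The *margin* $M_f$ is the sum of the labels of the labeled instances that contain $f$. An unlabeled feature is a *candidate* for $y$ if $yM_f>0$. Algorithm 1 accepts only the best candidates during an initial phase. It has a quota $B$ and a duration $T$, and for $T=0$ it is Majority-Majority.

---

**Algorithm 1** Cautious Majority-Majority

1: Given: equally many seeds for each label, $B$, $T$
2: Draw independent tie-breakers $U_f$, uniform on $(-\frac12,\frac12)$
3: **while** fewer than $TB$ features have label $+1$ **do**
4: $\quad$ Update the instances by majority and compute the margins
5: $\quad b:=\min(B,\ \#\text{candidates for }+1,\ \#\text{candidates for }-1)$
6: $\quad$ **if** $b=0$ **then** leave the loop
7: $\quad$ For each $y$, give label $y$ to the $b$ candidates for $y$ with the largest $y(M_f+U_f)$
8: **end while**
9: Run Majority-Majority until the labels do not change

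---

A feature never loses its label. Once $f$ has label $y$, its instances can only move to $y$, so $yM_f$ cannot decrease. For an unlabeled $f$, each instance shared with a labeled feature $g$ contributes the label of $g$ to $M_f$. We call this contribution a *vote*.

[1] Longer instances can be cut down to two features chosen at random, since our assumptions concern only pairs.

### 2.1 The Objective Function

Let $\phi_x$ and $\theta_f$ be the label distributions of instances and features, uniform for unlabeled nodes. Majority-Majority is coordinate descent on

$$-2\sum_{f\in F}\sum_{x\in X_f}\sum_{j}\phi_x(j)\,\theta_{fj},$$

where $X_f$ is the set of instances containing $f$ (Haffari and Sarkar 2007). Giving label $y$ to an unlabeled $f$ lowers this objective by exactly $yM_f$. So Algorithm 1 descends on the same objective and takes the steepest coordinates first. The gap between Theorems 5 and 6 comes entirely from the order of the updates.

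### 2.2 The Data Model

Fix $\lambda,\alpha\in(0,1)$. Each feature has a hidden *sense* $\sigma_f\in\{+1,-1,0\}$. Features with $\sigma_f\ne0$ are *informative* and the others are *neutral*. At least $\alpha N$ features have each of the senses $\pm1$.

Put $p=d/N$. Independently for each pair $f\neq g$, the number of instances with features $\{f,g\}$ is Poisson with mean $pW_{fg}$. We assume that

$$W_{fg}=1+\sigma_f\sigma_g\kappa_{fg}\ge0,\qquad \lambda\le\kappa_{fg}=\kappa_{gf}\le 1/\lambda \tag{1}$$

for all $f,g$, and that

$$\Big|\sum_g (W_{fg}-1)\Big|\le N^{2/3}\quad\text{for every }f. \tag{2}$$

Condition (2) says that each feature occurs about $d$ times. Condition (1) is a noisy form of "one sense per collocation": pointwise mutual information is positive within a sense and negative across senses. The $\kappa_{fg}$ are otherwise arbitrary. View independence would force the matrix $(W_{fg}-1)$ to have rank one, whereas here its rank is unrestricted.

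Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Throughout, we assume

$$\frac{\log N}{\log\log N}\ll d\le e^{\sqrt{\log N}},\qquad \mu\triangleq pB\ge1,\qquad (T+1)B=o(N). \tag{3}$$

Hence $\log N=o(d\log d)$, $d=N^{o(1)}$, $B=N^{1-o(1)}$ and $T=o(d)$. We write $\beta=B/N$. The positive constants $c,C$ depend only on $\lambda,\alpha$ and may change from line to line.

We write $\mathrm{Sk}(a,b)$ for the law of a difference of independent Poisson variables with means $a$ and $b$. Being a convolution of log-concave laws, it has a log-concave mass function and a log-concave tail (Keilson and Gerber 1971).

## 3 Analysis of the Cautious Algorithm

In this section we show that Algorithm 1 learns from two seeds. We compare each feature with a *twin* that has the same randomness but no sense, and we count the features that are labeled differently from their twins.

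### 3.1 Features and Their Twins

Let $Q_t^y$ be the *batch* of features that receive label $y$ in round $t$, with $Q_0^y$ the seeds. Inside the loop both batches have the same size $b_t$.

Round $t$ gives label $y$ to exactly those unlabeled features with $y(M_f+U_f)>r_t^y$. Inside the loop, the threshold $r_t^y$ is the larger of $\frac12$ and the $(b_t+1)$th largest such value. After the loop it is $\frac12$.

A feature is *untouched* if it has no label and has received no vote. Fix a round $t_0$, and let $F'$ be the set of features that are untouched after it. Put $R_t^y=Q_{t_0}^y\cup\dots\cup Q_t^y$. For $t>t_0$ define the clocks

$$\tau_t^y(f)=p\sum_{g\in R_{t-1}^y}W_{fg},\qquad \bar\tau_t^y=p\,|R_{t-1}^y|.$$

Give each $f\in F'$ two independent unit-rate Poisson processes $Z_f^+,Z_f^-$, and define

$$S_t(f)=U_f+Z_f^+(\tau_t^+(f))-Z_f^-(\tau_t^-(f)),\qquad \tilde S_t(f)=U_f+Z_f^+(\bar\tau_t^+)-Z_f^-(\bar\tau_t^-).$$

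Given the past, the votes from a new batch to the unlabeled features are independent Poisson counts, and their means are the increments of the clocks. We may therefore generate the run so that $M_f+U_f=S_t(f)$ for as long as $f$ is unlabeled.

The twin of $f$ has score $\tilde S_t(f)$ and faces the same thresholds. It is labeled in the first round in which $y\tilde S_t(f)>r_t^y$ for some $y$, and it then gets label $y$. Twins cast no votes. Let $\tilde R_t^y$ be the set of features whose twins have label $y$ after round $t$, and put

$$D_t^y=\big|(R_t^y\cap F')\,\triangle\,\tilde R_t^y\big|.$$

The triples $\omega_f=(U_f,Z_f^+,Z_f^-)$ are i.i.d., but the clocks and thresholds depend on them. Our first lemma lets us treat the clocks and thresholds as constants.

A *test* compares a real number with $U+Z^+(s)-Z^-(s')$ or with $Z^\pm(s')-Z^\pm(s)$, where $s,s'\le N$ are multiples of $p$. An event is *simple* if it is given by a Boolean formula with at most $d^2$ occurrences of tests. We will follow the run for $O(\log N+T)=o(d^2)$ rounds, so all events that we count below are simple.

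**Lemma 1** *W.h.p. the following holds for every simple event $E$, and for every weight vector $w$ that is identically one, the indicator of a sense, or of the form $w_g=W_{fg}-1$:*

$$\Big|\sum_{g\in F'}w_g\big(\mathbf 1\{\omega_g\in E\}-\Pr(E)\big)\Big|\le d^2\sqrt{N\Pr(E)}+d^4 .$$

**Proof** W.h.p. no process exceeds $2N$ by time $N$, and no two of the $U_f$ are within $N^{-3}$ of each other modulo 1. So we may move the real number in each test to a grid of spacing $N^{-3}$ and range $O(N)$. This changes the test on at most one feature, and changes its probability by $O(N^{-3})$.

After this rounding there are $\exp(O(d^2\log N))=\exp(o(d^4))$ pairs $(E,w)$. The claim follows from Bernstein's inequality and a union bound. ∎

**Lemma 2** *Let $\eta=\eta(N)\to0$. W.h.p. the following holds in every round $t\ge1$ such that all earlier batches have fewer than $\eta N/d$ elements. Each label $y$ has $(1+o(1))\,d\,|Q_{t-1}^y|$ candidates. Up to a fraction $o(1)$, they are the features that receive a vote $y$ in this round. A fraction $\frac12+o(1)$ of them have $y(M_f+U_f)>1$.*

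**Proof** The earlier batches are smaller than $B$, so by induction they have grown by factors $(1+o(1))d$. Hence only $O(\max_y|Q_{t-1}^y|)=o(N)$ features are touched before round $t$. Candidates left over from earlier rounds occur only inside the loop, and there are $O(b_{t-1})$ of them.

Each unlabeled feature receives a Poisson number of votes from $Q_{t-1}^y$, with mean $O(\eta)$. By (2) these means sum to $(1+o(1))d|Q_{t-1}^y|$, and touched features account for a fraction $o(1)$ of the sum. By Chernoff's bound, $(1+o(1))d|Q_{t-1}^y|$ features receive a vote $y$, and almost all of them were untouched and receive no other vote. Their tie-breakers have not been consulted, so about half of them have $yU_f>0$.

The failure probabilities sum to $o(1)$, since $d\to\infty$ and the batches grow geometrically. ∎

Say that round $t$ has *gap* $h$ for label $y$ if

$$y\sigma_f\big(\tau_t^y(f)-\bar\tau_t^y\big)\ge h\quad\text{for every informative }f\in F'.$$

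The next lemma turns differences between features and twins into a gap for the following round.

**Lemma 3** *Suppose that the conclusion of Lemma 1 holds, that $|F\setminus F'|=O(d^5)$, and that rounds $t_0+1,\dots,t$ have gap $0$ for both labels. Then $\sigma_fS_s(f)\ge\sigma_f\tilde S_s(f)$ in these rounds. If $\sigma_f=y$ and the twin of $f$ has label $y$ after one of these rounds, then so does $f$. Moreover, round $t+1$ has gap $p(\lambda D_t^y-\mathrm{Err}_t^y)$ for $y$, where*

$$\mathrm{Err}_t^y=O\big(d^5+d^2\sqrt{Nq}+qN^{2/3}\big),\qquad q=\min(\bar\tau_t^y,1).$$

**Proof** The first claim holds because the Poisson processes are nondecreasing. A path that lies higher is labeled $+1$ no later, and labeled $-1$ no earlier, than a path below it. This gives the second claim. Neutral features coincide with their twins. Hence the features of $(R_t^y\cap F')\setminus\tilde R_t^y$ have sense $y$, and those of $\tilde R_t^y\setminus R_t^y$ have sense $-y$.

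Now replace $R_t^y$ by $\tilde R_t^y$ in the sum $y\sigma_f\sum_{g\in R_t^y}(W_{fg}-1)$. By (1), each of the $D_t^y$ differing features lowers the sum by at least $\lambda$. Features outside $F'$ contribute $O(d^5)$.

A twin can get label $y$ only after a jump of $Z^y$, so this has probability at most $q$. By Lemma 1 and (2), the sum over $\tilde R_t^y$ is $O(\mathrm{Err}_t^y)$. ∎

To complete the cycle, we need many twins just below the threshold, where a few extra votes change the outcome. This is what the quota provides.

**Lemma 4** *Let $\mu\ge1$, $0<\gamma\le\frac1{100}$ and $n\le\frac1{40\gamma}$. Let $\nu_0$ be a multiple of the uniform law on $(-\frac12,\frac12)$. For $i=1,\dots,n$ put $\nu_i^*=\nu_{i-1}*\mathrm{Sk}(\mu_i,\mu_i)$, where $0<\mu_1\le\mu$ and $\mu_i=\mu$ for $i\ge2$. For $0<i<n$, let $\nu_i$ be the restriction of $\nu_i^*$ to an interval that leaves out mass at least $\gamma$ on each side.*

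*Suppose $\nu_n^*$ has mass at least $\frac12$ and $\gamma\le\nu_n^*((r,\infty))\le\frac1{16}$. Then for every integer $k\ge1$,*

$$\nu_n^*\big((r-k,r]\big)\ge\min\Big(\frac{c_0k\gamma}{\sqrt\mu},\ \frac1{16}\Big),$$

*where $c_0\in(0,\frac12)$ is an absolute constant.*

**Proof** In Appendix A.

### 3.2 Learning from Two Seeds

**Theorem 5** *There is a constant $C_0=C_0(\lambda,\alpha)$ with the following property. Assume (1)–(3), and let*

$$\mu\ge C_0,\qquad T\ge \frac{C_0\log N}{\log d\,\log\mu}.$$

*Then w.h.p. Algorithm 1, started from any one seed per label, gives the label $\sigma_f$ to all but $o(N)$ informative features $f$.*

For every $d$ allowed by (3), the choice $B=\lceil C_0N/d\rceil$ and $T=\lceil C_0\log N/\log d\rceil$ meets all the conditions when $C_0\ge e$.

**Proof** Take $t_0=5$, so that $|F\setminus F'|=O(d^5)$ by Lemma 2. Inside the loop, write $\bar\tau_t$ for the common value of $\bar\tau_t^\pm$. Let $t_1$ be the first round with $b_t=B$. We give each argument for the label $+1$, the other label being symmetric.

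The lower bounds below show, by induction on $t\ge6$, that $\mathrm{Err}_t^y=o(D_t^y)$ for both labels. By Lemma 3,

$$\text{round }t+1\text{ has gap } p\lfloor\lambda D_t^y/2\rfloor\text{ for }y. \tag{4}$$

Note also that a round with nonnegative gaps and $\bar\tau_t\ge\sqrt\beta$ fills the quota. Indeed, $\Pr(\tilde S_t>\frac12)\ge c\min(\bar\tau_t,1)$. So at least $cN\min(\bar\tau_t,1)\gg B$ features of sense $+1$ have $S_t>\frac12$. Those already labeled are negligible, since they number at most $2N\bar\tau_t/d+O(d^5)$ and also $o(N)$.

Consequently Lemma 2 with $\eta=\sqrt\beta$ applies to every round before $t_1$, and every round of the loop from $t_1$ on has $b_t=B$. Also $t_1=O(\log N/\log d)$ and $b_{t_1-1}\ge B/(2d)$.

*Step 1: the first five rounds.* Put $v_t(f)=d^{-t}\sum_{g\in Q_t^+}(W_{fg}-1)$, and let $t\le4$. In round $t+1$, each unlabeled $g$ receives a vote $+1$ independently, with probability $pd^t(1+v_t(g)+o(1))$. By Lemma 2 and (2),

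$$v_{t+1}(f)=\frac1N\sum_g(W_{fg}-1)\,v_t(g)+o(1)+\text{noise}.$$

The noise is $d^{-t-1}$ times a sum of bounded, independent, centered terms of total variance $O(d^{t+1})$. For $t=0$ its average absolute value over $f$ is $o(1)$ w.h.p. For $t\ge1$ it is $o(1)$ uniformly in $f$, by Bernstein's inequality and $d^2\gg\log N$.

For informative $f$, the main term times $\sigma_f$ equals $N^{-1}\sum_g\kappa_{fg}\sigma_gv_t(g)$. Since $\sigma_gv_0(g)\ge\lambda$ for informative $g$, we get $\sigma_fv_5(f)\ge c$ for all informative $f$. So round 6 has gap $p\lfloor cd^5\rfloor$ for both labels.

*Step 2: before the quota binds.* Let $6\le t<t_1$, and let $h$ be the gap for $+1$. Then $h\le\bar\tau_t=o(1)$, and Lemma 2 gives $r_t^+\le1$.

Consider the event that $U>0$, that neither process jumps by time $\bar\tau_t$, and that $Z^+$ jumps in $(\bar\tau_t,\bar\tau_t+h]$. It has probability at least $ch$. A feature of sense $+1$ in this event has label $+1$ after round $t$, while its twin is unlabeled. So $D_t^+\ge cNh$ by Lemma 1, and (4) gives

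$$D_t^y\ge(cd)^t .$$

This dominates $\mathrm{Err}_t^y$, because $N\bar\tau_t\le(2d)^t$, $t\ge6$ and $C^t=N^{o(1)}$. Using $b_t\le(2d)^t$ and $\log d\le\log N/\log d$, we obtain

$$D_{t_1-1}^y\ge B\exp(-C\log N/\log d)=N^{1-o(1)}. \tag{5}$$

From now on all error terms in Lemmas 1 and 3 are $O(N^{2/3})$.

*Step 3: amplification.* Let $\varepsilon\le\frac1{25}$ be a constant, chosen below. Let $t_2$ be the first round with $\max_yD_t^y\ge\varepsilon B$, or $\infty$ if the loop has no such round.

For $t<t_1$ we have $N\bar\tau_t=(1+o(1))b_t$, so $D_t^y\le2b_t+o(B)$. Hence $t_2\ge t_1-1$, and $b_{t_2}\ge\varepsilon B/3$ if $t_2$ is finite.

Put $a_0=\min(t_1,t_2)-1$. Call a twin *core* if neither of its processes jumps by time $\bar\tau_{a_0}$. At most $2b_{a_0}+o(B)$ twins are not core. At least $2b_{a_0}-2\varepsilon B-o(B)$ twins are labeled by round $a_0$, and none of these is core. Therefore

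$$\text{at most }3\varepsilon B\text{ twins that are not core remain unlabeled after round }a_0. \tag{6}$$

Now let $t_1\le t\le t_2$. The law of the score of an unlabeled core twin evolves as in Lemma 4, starting after round $a_0=t_1-1$, with $\mu_1=pb_{t_1-1}$.

If $D_t^y<\varepsilon B$, then round $t$ gives label $y$ to $B\pm(2\varepsilon+o(1))B$ twins. By (6) and Lemma 1, the mass removed on that side lies between $\beta/2$ and $2\beta$. There are only $o(1/\beta)$ rounds, so Lemma 4 applies with $\gamma=\beta/2$. Put $\delta=c_0\beta/(2\sqrt\mu)$. If $D_t^+<\varepsilon B$, we conclude that for every $k\geq 1$

$$\Pr\big(\text{core, unlabeled before round }t,\ r_t^+-k<\tilde S_t\le r_t^+\big)\ge\min(k\delta,\tfrac1{16}). \tag{7}$$

Let $h$ be the gap (4) of round $t$ for $+1$, and let $J=Z^+(\bar\tau_t+h)-Z^+(\bar\tau_t)$. This is a Poisson variable with mean $h$, independent of the history of the twin.

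A feature of sense $+1$ has $S_t\ge\tilde S_t+J$. If its twin lies in the event (7) with $k=J$, then the feature has label $+1$ after round $t$ and the twin does not. This has probability at least $c\delta\min(h,\sqrt\mu)$, so

$$D_t^+\ge c_1\min\big(\sqrt\mu\,D_{t-1}^+,\ B\big),$$

where $c_1$ does not depend on $\varepsilon$.

Fix $\varepsilon=\min(c_1/2,\frac1{25})$ and take $C_0$ large. In each round $t_1\le t\le t_2$, each label then satisfies $D_t^y\ge\varepsilon B$ or $D_t^y\ge\mu^{1/4}D_{t-1}^y$. By (5) and the lower bound on $T$, we get $t_2\le t_1+T/4$.

*Step 4: sustained growth.* We claim that in every later round of the loop,

$$D_t^y\ge(t-t_2)B/2\quad\text{for both labels.} \tag{8}$$

Put $a=t_2-1$. Let $\mathcal C$ be the event that a twin is core and unlabeled after round $a$. By (6), the set of features in $\mathcal C$ differs from the set of features unlabeled after round $a$ in at most $5\varepsilon B+o(B)\le B/4$ elements.

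Let $u=r_a^+$ if $a\ge t_1$, and let $u=\frac12$ otherwise. On $\mathcal C$ we have $\tilde S_a\le u$, and for every $k\geq1$

$$\Pr(\mathcal C,\ \tilde S_a>u-k)\ge\min(k\delta,\tfrac1{16}). \tag{9}$$

For $a\ge t_1$ this follows from (7). Otherwise $a=a_0$, and it is immediate because $\tilde S_a=U$ on $\mathcal C$.

Let $t>t_2$, assume (8) for the earlier rounds, and put $j=t-a\ge2$. By (4), round $t$ has gap $h=p\lfloor\lambda\varepsilon jB/8\rfloor$ for at least one label, and a nonnegative gap for the other. Put $m=\bar\tau_t-\bar\tau_a$. Since $b_{t_2}\ge\varepsilon B/3$ and all later batches are full, $h<m\le j\mu$.

The increment $\xi=\tilde S_t-\tilde S_a$ has law $\mathrm{Sk}(m,m)$. A feature of sense $+1$ has $S_t\ge\tilde S_a+\xi'$, where $\xi'$ has law $\mathrm{Sk}(m+h,m)$ or $\mathrm{Sk}(m,m-h)$, according to which label has the gap. Both $\xi$ and $\xi'$ are independent of the history of the twin up to round $a$. The variable $\xi'$ has mean $h\ge cj\mu$ and variance at most $3j\mu$. For large $C_0$, Chebyshev's inequality gives $\Pr(\xi'\ge3h/4)\ge\frac12$.

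Every feature of sense $+1$ in $\mathcal C$ with $\tilde S_a+\xi'>r_t^+$ is labeled by the end of round $t$. At most $2jB+B/4$ features in $\mathcal C$ are labeled by then. So Lemma 1 gives

$$\Pr(\mathcal C,\ \tilde S_a+\xi'>r_t^+)\le Cj\beta. \tag{10}$$

It follows that $r_t^+\ge u+h/2$. Otherwise (9) with $k=\lfloor h/4\rfloor$ would make the left side of (10) at least $\frac12\min(cj\beta\sqrt\mu,\frac1{16})$. This is impossible, since $\mu$ is large and $j\beta=o(1)$.

In law, either $\xi'$ is $\xi$ plus an independent Poisson variable, or $\xi$ is $\xi'$ minus one. In both cases, log-concavity of the tails shows that $\Pr(\xi>z)/\Pr(\xi'>z)$ is nonincreasing in $z$. For $z\ge h/2$ this ratio is therefore at most $2\Pr(\xi>h/2)\le2e^{-cj\mu}$.

On $\mathcal C$ we have $r_t^+-\tilde S_a\ge h/2$. So (10) yields

$$\Pr(\mathcal C,\ \tilde S_t>r_t^+)\le Cj\beta e^{-cj\mu}.$$

Sum this bound over the rounds and apply Lemma 1. For large $C_0$, at most $B/4$ features in $\mathcal C$ have $\tilde S_s>r_s^+$ for some $s\in(t_2,t]$.

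Rounds $t_2+1,\dots,t$ give the label $+1$ to $(t-t_2)B$ features. All but $B/2$ of them lie in $\mathcal C$ and have $\tilde S_s\le r_s^+$ throughout these rounds. Such a feature $f$ has a higher score than its twin when it is labeled, so $\sigma_f=+1$. Its twin did not get label $+1$ by round $t_2$, since otherwise $f$ would have too, and it did not get this label later. Thus $f$ counts towards $D_t^+$, which proves (8).

*Step 5: the final phase.* The rounds before $t_1$ give each label to fewer than $2B$ features. So the loop continues for at least $T/2$ rounds after $t_2$. By (8) and (4), the first round after the loop has gap $c\mu T$ for both labels, and all its clocks are at most $C\mu T$.

The hypotheses imply $\mu T\to\infty$. By Kolmogorov's inequality, w.h.p. all but $o(N)$ features satisfy

$$\sup_{s\le C\mu T}|Z_f^\pm(s)-s|\le(\mu T)^{2/3}.$$

Each such informative feature has $\sigma_fS_t(f)>\frac12$ in this round. Only $o(N)$ features were labeled earlier, and labels never change. ∎

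## 4 Analysis with Too Little Caution

We now show that the cautious rounds are necessary, even when the views are independent.

**Theorem 6** *Let each sense $\pm1$ have $N/2$ features, let $\kappa_{fg}=\lambda<1$ for all $f,g$, and assume (3). Start Algorithm 1 from $k$ seeds per label, where*

$$(T+1)\log^2d=o\big(\log(N/k)\big).$$

*Then w.h.p. $(\frac12+o(1))N$ features get the right label and $(\frac12+o(1))N$ get the wrong label.*

**Proof** Take $t_0=0$. Put $\Sigma_t^y=\sum_{g\in R_t^y}\sigma_g$ and $Y_t=\sum_{s\le t}(|\Sigma_s^+|+|\Sigma_s^-|)$. The number of right labels minus the number of wrong labels is $\Sigma_t^+-\Sigma_t^-$. So it suffices to show that $Y_t=o(N)$ until almost all features are labeled.

In this model $\tau_s^y(f)=\bar\tau_s^y+p\lambda\sigma_f\Sigma_{s-1}^y$. A feature has the same scores as its twin up to round $t$ unless one of its processes jumps between the two corresponding clocks. After rounding outwards to multiples of $p$, these intervals have total length at most $p(\lambda Y_{t-1}+2t)$.

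Put $q_t=\min(1,\max_y\bar\tau_t^y)$. Replacing a feature by its twin changes $|\Sigma_t^+|+|\Sigma_t^-|$ by at most 2. It changes it by more than 1 only if the two have opposite labels. That requires the other process to jump as well, which has probability $O(q_t)$. By Lemma 1, the two senses are balanced within $\tilde R_t^y$ up to the error of that lemma. Hence

$$Y_t\le Y_{t-1}+(1+O(q_t))\,\lambda d\,Y_{t-1}+O\big(k+d^4+d^2\sqrt{Nq_t}\big). \tag{11}$$

Let $t^*$ be the first round with a batch of size at least $N/d^3$. By Lemma 2, the batches grow by factors $(1+o(1))d$ up to this round. So for $t\le t^*$ we have $q_t=o(1)$ and $Nq_t\le k(2d)^t$. Also

$$k\big((1-o(1))d\big)^{t^*}\le N,\qquad t^*\ge c\log(N/k)/\log d.$$

With $\lambda'=(1+\lambda)/2$, the recursion (11) gives

$$Y_{t^*}=O\big(d^4k(\lambda'd)^{t^*}\big)\le N\exp\big(-c\log(N/k)/\log d\big).$$

Each later round multiplies $Y_t$ by at most $Cd$ and adds $O(k+N^{2/3})$. By the hypothesis, $Y_t=o(N/d^3)$ during the next $O(T+1)$ rounds. It remains to show that this many rounds finish the run.

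Inside the loop and after $t^*$, at least $cNq_t\ge cN/d^2$ twins have $y\tilde S_t>\frac12$, for each $y$. Only $o(N/d^2)$ features have a score different from that of their twin, and only $o(Nq_t)$ are labeled. So $b_t\ge\min(B,cd\,b_{t-1})$, and the loop ends within $T+O(1)$ rounds of $t^*$.

After the loop, suppose the previous round labeled $n\ge N/d^3$ features. Each unlabeled feature receives a Poisson number of new votes with mean at least $(1-\lambda)pn$. Its margin is then nonzero with probability at least $c\min(pn,1)$, and with probability $1-o(1)$ if $pn\to\infty$. These events are independent given the past.

Fix $\epsilon>0$. While $\epsilon N$ features remain unlabeled, the next round w.h.p. labels at least $c\epsilon\min(dn,N)$ of them. So within five rounds fewer than $\epsilon N$ remain. Since $\epsilon$ is arbitrary, the theorem follows. ∎

Take $d=(\log N)^a$ with $a>1$. Then Majority-Majority fails from $N^{1-\epsilon}$ seeds, while Algorithm 1 succeeds from two.

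The two theorems also match. With $\mu$ of order $\sqrt{d/\log N}$, Theorem 5 gives success for $T=C\log N/(\log\log N)^2$, where $C$ depends on $a$. Theorem 6 gives failure for $T=o(\log N/(\log\log N)^2)$, whatever quota satisfying (3) is used.

For these $d$, the proof of Theorem 6 also shows that the rules are no better than chance when the quota first binds. Thus a successful run loses almost all of its accuracy before recovering it.

## 5 The Optimal Error Rate

Theorem 5 needs so little data that most of it can be saved for a last step. We use the splitting device of (Abbe et al. 2016).

Keep each instance with probability $\zeta$, where $\zeta\to0$ and $\zeta d\gg\log N/\log\log N$. Run Algorithm 1 on the kept instances, with parameters as in Theorem 5. Then give each feature the majority of the votes that it receives through the held-out instances.

**Theorem 7** *Assume (1)–(3). Suppose there are no neutral features and each sense has $(\frac12+o(1))N$ features. Put $I=1-\sqrt{1-\lambda^2}$.*

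*(a) From one seed per label, the procedure above w.h.p. mislabels at most $Ne^{-(1-o(1))dI}$ features.*

*(b) Suppose $dI\le(1-\epsilon)\log N$ for a fixed $\epsilon>0$. For every algorithm given the same two seeds and all the instances, there is a model satisfying these assumptions on which it mislabels at least $Ne^{-(1+o(1))dI}$ features with probability at least $\frac1{20}$.*

**Proof** (a) The kept and held-out instances are independent. Condition on a run in which Theorem 5 succeeds. For each feature, the numbers of right and wrong held-out votes are independent Poisson variables, with means

$$x\ge\tfrac12d(1+\lambda)-o(d),\qquad x'\le\tfrac12d(1-\lambda)+o(d).$$

By Chernoff's bound, the right votes fail to win with probability at most $e^{-(\sqrt x-\sqrt{x'})^2}\le e^{-(1-o(1))dI}$. Markov's inequality completes the proof.

(b) Take $\kappa_{fg}=\lambda$ and draw the senses of the non-seed features uniformly. Then (2) fails with probability $e^{-cN^{1/3}}$, which is negligible below.

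Call a non-seed feature *ambiguous* if it shares exactly $\lfloor\frac12d\sqrt{1-\lambda^2}\rfloor$ instances with features of each sense. By Stirling's formula this has probability $q=e^{-(1+o(1))dI}$. The probability is the same, up to a factor $1+o(1)$, for all features and all $\sigma$ satisfying (2). Note that $Nq\to\infty$.

Given the data and all other senses, an ambiguous feature has each sense with probability $\frac12+o(1)$. So the expected number of mislabeled ambiguous features is $(\frac12+o(1))Nq$.

The ambiguity of two features involves only one common count. This count has mean $O(p)$, and each unit of it multiplies either probability by at most $C$. So the number of ambiguous features has second moment $(1+o(1))(Nq)^2$. By the Paley–Zygmund inequality, at least $Nq/5$ features are mislabeled with probability at least $\frac1{16}-o(1)$. Some $\sigma$ satisfying (2) therefore has the stated property. ∎

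In particular, if $dI\ge(1+\epsilon)\log N$ then w.h.p. every feature is labeled correctly. By part (b), no algorithm can guarantee this when $dI\le(1-\epsilon)\log N$. This is the exact recovery threshold of (Abbe et al. 2016, Mossel et al. 2016).

## 6 Conclusion

We showed that a cautious Yarowsky algorithm learns from one seed per label on sparse and noisy data, without view independence. With one held-out vote it attains the best possible error exponent. The same algorithm without its quota fails, although it decreases the same objective. An objective function alone therefore cannot explain why bootstrapping works.

Our analysis covers two labels and features of equal expected frequency. It ranks rules by margin and uses quotas of order at least $N/d$. The algorithm of (Collins and Singer 1999) instead ranks rules by count, subject to a precision threshold, and adds a constant number per round. Extending the guarantee to that rule, and to unequal frequencies, remains open.

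## Appendix A. Density at the Threshold

We compare tails by counting their crossings. The idea comes from the study of traveling waves (Kolmogorov et al. 1937), and part (b) below is the variation diminishing property of (Karlin 1968).

For a finite measure $\nu$ without atoms, write $|\nu|$ for its mass and $G_\nu(x)=\nu((x,\infty))$. For $|\nu|\ge|\rho|$, we write $\nu\succeq\rho$ if the following holds. For all real $x,x'$ and all $s\in[0,|\nu|-|\rho|]$, the sequence

$$\Delta(k)=G_\nu(x+k)-G_\rho(x'+k)-s,\qquad k\in\mathbb Z,$$

never has a positive term after a negative one.

**Lemma 8** *(a) If $\nu$ is supported on an interval of length one and $|\nu|\ge|\rho|$, then $\nu\succeq\rho$.*

*(b) The relation is preserved when both measures are convolved with $\mathrm{Sk}(m,m)$.*

*(c) The relation is preserved when mass exactly $\gamma$ is cut from each end of $\rho$ and mass at least $\gamma$ is cut from each end of $\nu$, provided $\nu$ still has at least the mass of $\rho$.*

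**Proof** (a) If $\Delta(k)<0$ then $G_\nu(x+k)<|\nu|$. So $G_\nu(x+l)=0$ and $\Delta(l)\le0$ for all $l>k$.

(b) Let $K$ be the mass function of $\mathrm{Sk}(m,m)$. The new sequence is $\Delta*K$. If $\Delta$ has only one sign there is nothing to prove. Otherwise choose $k_0$ with $\Delta\ge0$ up to $k_0$ and $\Delta\le0$ after it. By log-concavity, every term of

$$\frac{(\Delta*K)(k)}{K(k-k_0)}=\sum_i\Delta(i)\,\frac{K(k-i)}{K(k-k_0)}$$

is nonincreasing in $k$. So the sum never passes from negative to positive.

(c) Let $\nu',\rho'$ be the cut measures, and let $\gamma_+,\gamma_-\ge\gamma$ be the masses cut from the top and bottom of $\nu$. Given $s'\in[0,|\nu'|-|\rho'|]$, put $s=s'+\gamma_+-\gamma$. Then $s\in[0,|\nu|-|\rho|]$.

Let $P_k=G_\nu(x+k)$ and $P'_k=G_\rho(x'+k)+s$, which are both nonincreasing. Let $\hat P_k$ be $P_k$ clipped to $[\gamma_+,|\nu|-\gamma_-]$. Let $\hat P'_k$ be $P'_k$ clipped to $[s+\gamma,\ s+|\rho|-\gamma]$, which is a subinterval of the first. The sequence for $\nu',\rho',s'$ is $\hat P_k-\hat P'_k$.

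Suppose it is negative at $k$ and positive at some $l>k$. Then

$$\hat P'_l<\hat P_l\le\hat P_k<\hat P'_k .$$

So $\hat P_k$ and $\hat P_l$ are interior values and were not clipped. Also $P'_k\ge\hat P'_k$ and $P'_l\le\hat P'_l$. Hence $P_k<P'_k$ and $P_l>P'_l$, which contradicts $\nu\succeq\rho$. ∎

**Proof of Lemma 4** We compare with a symmetric reference sequence. Let $K=\mathrm{Sk}(\mu,\mu)$ and $\ell=\lfloor1/(16\gamma)\rfloor$, so that $n\le\ell/2$ and $1/\gamma\le25\ell$.

Let $\rho_0$ be $\frac14$ times the uniform law on $(-\frac12,\frac12)$. For $j=1,\dots,\ell$, put $\rho_j^*=\rho_{j-1}*K$, and let $u_j>0$ be the largest point with $G_{\rho_j^*}(u_j)=\gamma$. Let $\rho_j$ be the restriction of $\rho_j^*$ to $[-u_j,u_j]$. All these measures have mass between $\frac18$ and $\frac14$.

By Lemma 8(a), $\nu_0\succeq\rho_{j-1}*\mathrm{Sk}(\mu-\mu_1,\mu-\mu_1)$ for every $j$. So $\nu_1^*\succeq\rho_j^*$ by Lemma 8(b). Applying parts (c) and (b) in turn, we get

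$$\nu_n^*\succeq\rho_j^*\qquad\text{for all } n\le j\le\ell. \tag{12}$$

It is therefore enough to find one good round of the reference sequence. The measure $\rho_j^*$ is dominated by $\rho_0*\mathrm{Sk}(j\mu,j\mu)$. So Chebyshev's inequality gives $u_j\le\sqrt{\ell\mu/\gamma}\le5\ell\sqrt\mu$. Since all $u_j$ are positive, some $j\in(\ell/2,\ell]$ has $u_{j-1}\le u_j+10\sqrt\mu$. Fix this $j$.

Take $z$ in the support of $\rho_{j-1}$, and put $k=\lfloor u_j-z\rfloor\ge-10\sqrt\mu-1$. A step from $z$ lands in $(u_j-1,u_j]$ with probability $K(k)$, and above $u_j$ with probability $\sum_{i>k}K(i)$. By log-concavity, the ratio of these two probabilities is nondecreasing in $k$. It is therefore at least $K(-\lceil10\sqrt\mu+1\rceil)$. By the local central limit theorem, this is at least $c_0/\sqrt\mu$ for all $\mu\ge1$. Integrating over $z$,

$$G_{\rho_j^*}(u_j-1)-\gamma\ge c_0\gamma/\sqrt\mu. \tag{13}$$

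Now let $x$ satisfy $\gamma\le G_{\nu_n^*}(x)\le\frac18$. Apply (12) with $s=G_{\nu_n^*}(x)-\gamma$ and any $x'>u_j$. Then $\Delta(0)>0$, so $\Delta(-1)\ge0$. Letting $x'$ decrease to $u_j$ and using (13), we obtain

$$G_{\nu_n^*}(x-1)-G_{\nu_n^*}(x)\ge c_0\gamma/\sqrt\mu .$$

Apply this at $x=r,r-1,\dots$ until either $k$ steps have been taken or the tail exceeds $\frac18$. Since $G_{\nu_n^*}(r)\le\frac1{16}$, the lemma follows. ∎
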